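# FedQV Revisited: A Short Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

FedQV is an aggregation rule for Federated Learning (FL) based on quadratic voting. Its main theorem, due to Chu and Laoutaris, bounds the optimisation error when a fraction $m$ of the parties is malicious. We show that this theorem is false as stated, so it has no full-strength proof unless its hypotheses are read in a way that makes them contradictory. We give a short proof of the attack-free case and of a corrected adversarial version. For $m=0$, a telescoping inequality yields the stated bound with the same constants and fewer assumptions. For $m>0$, the same inequality yields corrected bounds for attackers whose deviations are bounded. Our counterexample also refutes the accompanying truthfulness theorem.

## 1 Introduction

In FL, a server repeatedly averages models trained by separate parties, some of which may try to spoil the result. FedQV [1] chooses the averaging weights by a vote. Each party reports how similar its model is to the global one, and pays for its vote out of a finite budget.

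**The problem.** Theorem 4.1 of [1] asserts that, under Assumptions A.1–A.4 (restated in our appendix) and for arbitrary malicious updates,

$$
\mathbb E\mathcal L(w^T)-\mathcal L(w^*)\le \frac{L+2Lr_{T-1}\varpi}{2\varphi+T}\Big(\varphi R^2+\frac{\alpha^2}{2}\Delta\Big)+\frac{L\varpi^2}{2}. \tag{$\star$}
$$

Section 3 defines the constants. The argument in [1] treats $m=0$ first (its Theorem A.9), using four lemmas and an induction, and then adds the attackers as a perturbation. We know of no other proof. All references are to the arXiv version, which we have not compared with the SIGMETRICS version.

**Our approach.** Assumption A.2 of [1] makes $w^*$ a minimiser of every local loss. Each honest step therefore moves towards $w^*$, and averaging preserves this progress whatever the weights are. We follow the *unsquared* distance to $w^*$, divided by the latest step size. This quantity can grow only by the weighted deviations of the attackers.

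**Our contributions.** The convergence proof uses one textbook contraction lemma, which we prove, together with the triangle and Cauchy–Schwarz inequalities. It needs no variance estimate and no estimate of the drift between parties. It also needs no independence between weights and gradients, which matters because FedQV computes its weights from the trained models.

**Our findings.**

- For $m=0$, inequality $(\star)$ holds in full, for any rule that takes convex combinations of the local models (Theorem 1).
- For attackers with bounded deviations, a corrected bound holds in which the attack term grows with the budget (Theorem 2).
- For $m>0$, inequality $(\star)$ can fail even when the attackers have bounded deviations and report their true scores (Theorem 3).
- FedQV is not truthful in the sense defined in [1] (Theorem 4).

## 2 Related Work

### 2.1 Convergence of Local Training

The analysis in [1] follows the pattern of the FedAvg analysis of Li et al. [2]. Ours is closest to that of Zhang and Li [3], who assume a common minimiser, bound the progress of each party separately, and then average. Qin et al. [4] study local stochastic gradient methods in the same regime. Accumulating gradient errors in a recursion for the unsquared distance is also known; see Schmidt et al. [5, Proposition 3] and, for Byzantine aggregation, Sharma et al. [6]. Theorem 1 combines these two ideas with the step sizes of [1].

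### 2.2 Poisoning and Similarity-based Defences

Wang and Tan [7] analyse distributed gradient methods under an assumed limit on the total corruption. In Theorem 2, the voting budget turns a limit per step into such a total limit. Scaling a poisoned model and evading cosine tests appear in Bagdasaryan et al. [8], and Wang et al. [9] study the weaknesses of similarity scores more broadly. Our counterexample additionally exploits the min–max normalisation in FedQV.

## 3 Methodology

### 3.1 Federated Learning Setting

There are $N$ parties, of which $mN$ are malicious. The objective is $\mathcal L(w)=\mathbb E_{\mathcal D}\,\ell(w;\mathcal D)$ on $\mathbb R^d$. The steps $t=0,\dots,T-1$ are grouped into rounds of $E$ steps, and $\mathcal C$ parties are selected for each round.

A selected party starts from the current global model and iterates

$$
w_i^{t+1}=w_i^t-r_t\mathcal M_i^t .
$$

An honest party uses $\mathcal M_i^t=\nabla\ell(w_i^t;\mathcal D_i^t)$, where $\mathcal D_i^t$ is its current batch. A malicious party chooses $\mathcal M_i^t$ freely.

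Let $L,\mu,\mathcal G,\mathcal V$ be the smoothness, strong convexity, gradient and variance constants of Appendix A.1. Let $B>0$ be the initial budget and $\theta\in(0,\frac12)$ the similarity threshold. The step sizes and constants of [1] are

$$
\alpha=\frac{L+\mu}{\mu L},\qquad \varphi=\alpha(L+1),\qquad \beta=2\varphi,\qquad r_t=\frac{\alpha}{\beta+t},
$$

$$
\Delta=(E-1)^2\mathcal G^2+(1-2\theta)\,\mathcal C\mathcal V\sqrt B,\qquad \varpi=mN\kappa\,\mathcal G\,r_{T-1}.
$$

Here $\kappa=\sqrt{4+6\theta-\theta^2}\in(2,3)$. We also write $R^2=\mathbb E\|w^0-w^*\|^2$.

### 3.2 FedQV: The Voting Scheme

At the end of a round, each selected party sends its model, its sample count $|\mathcal D_i|\ge1$ and a score. The true score is the cosine between its model and the previous global model. The server then acts as follows.

1. It rescales the scores affinely to numbers $\bar s_i$ with minimum $0$ and maximum $1$.
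2. If $\theta<\bar s_i<1-\theta$, it assigns the vote
$$v_i=\sqrt{\min\{|\mathcal D_i|(1-\ln\bar s_i),\,B_i\}}$$
and subtracts $v_i^2$ from the remaining budget $B_i$.
3. Otherwise it sets $v_i=0$ and replaces $B_i$ by $\max\{0,B_i+\ln\bar s_i-1\}$, with $\ln0=-\infty$.
4. It averages the models with weights $p_i=v_i/\sum_jv_j$.

Like $(\star)$, our statements presuppose that $w^T$ is defined, so every round must contain a positive vote.

Write $p_i^t$ for the weight of party $i$ in the round containing step $t$. Define the *deviations* and their weighted total by

$$
e_i^t=\|\mathcal M_i^t-\nabla\ell(w_i^t;\mathcal D_i^t)\|,\qquad Z=\sum_{t=0}^{T-1}\sum_{i=1}^Np_i^te_i^t,
$$

with $p_i^t=e_i^t=0$ for unselected parties. Only malicious parties contribute to $Z$.

## 4 Theoretical Analysis

We first state the convergence guarantees and their limits, and then turn to truthfulness. Appendix A contains the proofs.

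### 4.1 Convergence

**Theorem 1.** *Under Assumptions A.1 and A.2, every run satisfies*

$$
(\beta+T-1)\,\|w^T-w^*\|\le(\beta-1)\,\|w^0-w^*\|+\alpha Z. \tag{1}
$$

*If $\mathbb EZ^2\le(T-1)\Delta$, then*

$$
\mathbb E\mathcal L(w^T)-\mathcal L(w^*)\le\frac{L}{2\varphi+T}\Big(\varphi R^2+\frac{\alpha^2}{2}\Delta\Big), \tag{2}
$$

*and hence $(\star)$ holds.*

*Remark 1.* For $m=0$ we have $Z=0$, so the condition is automatic and (2) is Theorem A.9 of [1]. In this case (1) also gives an error of order $1/T^2$. The proof applies to any nonnegative weights summing to one.

**Theorem 2.** *Suppose Assumptions A.1 and A.2 hold, and put $K=E\lceil B\rceil$.*

*(i) If $\mathbb E(e_i^t)^2\le\kappa^2\mathcal G^2$ for all $i,t$, then*

$$
\mathbb E\mathcal L(w^T)-\mathcal L(w^*)\le\frac L2\Big(\frac{(\beta-1)R}{\beta+T-1}+\sqrt{KT}\,\varpi\Big)^2 .
$$

*(ii) If $e_i^t\le\kappa\mathcal G$ almost surely for all $i,t$, then*

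$$
\mathbb E\mathcal L(w^T)-\mathcal L(w^*)\le\frac L2\Big(\frac{(\beta-1)R}{\beta+T-1}+K\varpi\Big)^2 ,
$$

*and $(\star)$ itself holds whenever $(T-1)\Delta\ge(KmN\kappa\mathcal G)^2$.*

*Remark 2.* The deviation bounds are additional hypotheses. The proof in [1] attempts to derive an estimate of this kind from the voting rule. That rule does not see the length of a submitted model, so it cannot enforce one.

*Remark 3.* With the other parameters fixed, the two bounds decay as $1/T$ and $1/T^2$. They are finite-horizon statements, because Lemma 2 shows that FedQV is defined for at most $N\lceil B\rceil$ rounds. Their proofs use only the attackers' budgets, so they remain valid if honest budgets are replenished.

**Theorem 3.** *Let $\theta\in(0,\frac12)$, $N=\mathcal C\ge3$, $E=1$, $T\ge1$ and $B=2T$. There is a deterministic instance with two malicious parties such that:*

*(a) all models lie in the unit disc, and Assumptions A.1–A.4 hold with $L=\mu=\mathcal G=1$ and $\mathcal V=0$;*

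*(b) all reported scores are true;*

*(c) each malicious update has cosine $\frac12$ with the true gradient, and $e_i^t\le\|\nabla\ell(w_i^t;\mathcal D_i^t)\|$;*

*(d) $R=1$ and $\mathcal L(w^T)-\mathcal L(w^*)\ge\frac38$.*

*This instance violates $(\star)$ for every $T\ge15$.*

*Remark 4.* The choice $T=15$, $\theta=0.2$ gives the budget and threshold used in Section 5.1 of [1]. The malicious fraction $2/N$ can be arbitrarily small. Enlarging the constants does not help: for fixed $N,\mathcal G,\mathcal V$ and $B=2T$, the right side of $(\star)$ is $O(T^{-1/2})$, while the error stays at least $\frac38$. Since $K=2T$ and $\varpi=O(1/T)$ here, the factor $K$ in Theorem 2(ii) cannot be replaced by $o(K)$.

*Remark 5.* By (c), the attackers satisfy both the angle estimate and the deviation estimate used in [1]. Assuming those estimates would therefore not rescue $(\star)$. The proof in [1] also applies the attack-free bound to an iterate that has already been attacked, and so omits the damage from earlier rounds.

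### 4.2 Truthfulness

In Definition 4.4 of [1], the utility of a party is its gain from the outcome minus its payment $v_i^2$. Truthfulness means that no false report increases this utility. Theorem 4.5 of [1] claims this property for FedQV.

**Theorem 4.** *There is a round in which a party can misreport its score, leave all weights and the global model unchanged, and pay strictly less. Hence FedQV is not truthful in this sense.*

*Remark 6.* This is the familiar incentive to underbid in a first-price auction.

## 5 Conclusion

Under the assumptions of [1], the attack-free guarantee for FedQV follows from one telescoping inequality and does not depend on the voting rule. The adversarial guarantee is false as stated. A corrected version follows from the same inequality once deviations are bounded, because the budget limits how often each attacker can vote. All our upper bounds use the common minimiser assumed in [1], and we claim nothing without it.

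## A Proof of Theoretical Analysis

### A.1 Assumptions

These are the four assumptions of [1], with the same numbering.

**Assumption A.1.** The function $\mathcal L$ and every $\ell(\cdot;\mathcal D)$ are $L$-smooth, meaning that their gradients are $L$-Lipschitz.

**Assumption A.2.** These functions are $\mu$-strongly convex, and $\nabla\mathcal L(w^*)=\nabla\ell(w^*;\mathcal D)=0$.

**Assumption A.3.** $\mathbb E\|\nabla\ell(w;\mathcal D)\|^2\le\mathcal G^2$.

**Assumption A.4.** $\mathbb E\|\nabla\ell(w;\mathcal D)-\mathbb E\nabla\ell(w;\mathcal D)\|^2\le\mathcal V$.

In [1], the last two constants are allowed to depend on $w$, but they enter $(\star)$ as single numbers. We take them to be bounds valid wherever the run evaluates a gradient. They cannot be bounds on all of $\mathbb R^d$, because Assumption A.2 gives $\|\nabla\ell(w;\mathcal D)\|\ge\mu\|w-w^*\|$. Under that reading no instance would satisfy the hypotheses, a conflict pointed out in general by Nguyen et al. [10].

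### A.2 Proof of Theorem 1 and Theorem 2

#### A.2.1 Lemmas

The first lemma is standard. The second is needed only for Theorem 2.

**Lemma 1.** *If $f$ is $L$-smooth and $\mu$-strongly convex and $0<r\le1/L$, then $w\mapsto w-r\nabla f(w)$ is $(1-\mu r)$-Lipschitz.*

**Lemma 2.** *Each party has a positive vote in at most $\lceil B\rceil$ rounds.*

#### A.2.2 Proof of Lemmas

**Proof of Lemma 1.** If $f$ is $C^2$, the Jacobian $I-r\nabla^2f$ is symmetric with eigenvalues in $[0,1-\mu r]$, which proves the claim.

In general, convolve $f$ with a smooth probability density supported in the ball of radius $\delta$ about the origin. The result is $C^2$. Being an average of translates of $f$, it is still $L$-smooth and $\mu$-strongly convex, and its gradient is within $L\delta$ of $\nabla f$. Let $\delta\to0$. ∎

**Proof of Lemma 2.** Since $|\mathcal D_i|(1-\ln\bar s_i)\ge1$, a positive vote either costs at least $1$ or empties the budget. Budgets never increase, and an empty budget gives a zero vote. ∎

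#### A.2.3 Proof of Theorem 1

We have $r_t\le r_0=\frac1{2(L+1)}<\frac1L$. Also $\alpha\mu\ge1$, so $\mu r_t\ge\frac1{\beta+t}$. By Assumption A.2, every true gradient step fixes $w^*$. Lemma 1 and the triangle inequality therefore give, for every selected party,

$$
\|w_i^{t+1}-w^*\|\le\Big(1-\frac1{\beta+t}\Big)\|w_i^t-w^*\|+r_te_i^t .
$$

Multiplying by $\beta+t$, we obtain

$$
(\beta+t)\|w_i^{t+1}-w^*\|\le(\beta+t-1)\|w_i^t-w^*\|+\alpha e_i^t .
$$

Sum this over the steps $t=a,\dots,b-1$ of one round. Every selected party starts at $w^a$, and the new global model $w^b$ is the weighted average of their final models. By convexity of the norm,

$$
(\beta+b-1)\|w^b-w^*\|\le(\beta+a-1)\|w^a-w^*\|+\alpha\sum_{t=a}^{b-1}\sum_ip_i^te_i^t .
$$

Summing over the rounds proves (1).

Smoothness and $\nabla\mathcal L(w^*)=0$ give $\mathcal L(w)-\mathcal L(w^*)\le\frac L2\|w-w^*\|^2$. Hence (1) and the triangle inequality for root mean squares yield

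$$
\mathbb E\mathcal L(w^T)-\mathcal L(w^*)\le\frac L2\cdot\frac{\big((\beta-1)R+\alpha\sqrt{\mathbb EZ^2}\big)^2}{(\beta+T-1)^2}. \tag{3}
$$

If $\mathbb EZ^2\le(T-1)\Delta$, Cauchy–Schwarz bounds the numerator by

$$
\big((\beta-1)+(T-1)\big)\big((\beta-1)R^2+\alpha^2\Delta\big).
$$

Since $(\beta+T-2)(\beta+T)\le(\beta+T-1)^2$, the right side of (3) is at most

$$
\frac{L(\beta R^2+\alpha^2\Delta)}{2(\beta+T)}.
$$

As $\beta=2\varphi$, this is (2). Finally, (2) implies $(\star)$ because $\varpi\ge0$. ∎

#### A.2.4 Proof of Theorem 2

All sums below range over $t<T$ and malicious $i$. Lemma 2 and $p_i^t\le1$ give $\sum p_i^t\le mNK$.

In case (i), Cauchy–Schwarz gives

$$
Z^2\le\Big(\sum p_i^t\Big)\Big(\sum p_i^t(e_i^t)^2\Big)\le mNK\sum(e_i^t)^2 .
$$

The last sum has $mNT$ terms, so $\mathbb EZ^2\le KT(mN\kappa\mathcal G)^2$. In case (ii), we have directly $Z\le KmN\kappa\mathcal G$.

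Substituting these bounds into (3), and using $\alpha/(\beta+T-1)=r_{T-1}$, proves both inequalities. Under the final condition in (ii) we have $Z^2\le(T-1)\Delta$, so Theorem 1 gives $(\star)$. ∎

### A.3 Proof of Theorem 3

**The instance.** Identify $\mathbb R^2$ with $\mathbb C$. Give every party one sample and the loss $\ell(w)=\frac12|w|^2$, and start at $w^0=1$. Then $w^*=0$, $\nabla\ell(w)=w$, and

$$
L=\mu=R=1,\qquad \alpha=2,\qquad \varphi=4,\qquad r_t=\frac2{8+t}\le\frac14 .
$$

On the unit disc, Assumptions A.3 and A.4 hold with $\mathcal G=1$ and $\mathcal V=0$.

Put $\omega=e^{\mathrm i\pi/3}$. For $0\le x\le1$,

$$
|1-x\omega|^2=1-x+x^2\in[1-x,\,1]. \tag{4}
$$

For $w\ne0$, the cosine between $(1-x\omega)w$ and $w$ is

$$
\sigma(x)=\frac{1-x/2}{\sqrt{1-x+x^2}} .
$$

This function is continuous, with $\sigma(0)=1$ and $\sigma(x)<1$ for $x>0$.

**The attack.** At step $t$, let $x_1=r_t/T$. By the intermediate value theorem, there is $x_2\in(0,x_1)$ with $\sigma(x_2)=\frac12(1+\sigma(x_1))$. The malicious parties $j=1,2$ use

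$$
\mathcal M_j^t=\frac{x_j}{r_t}\,\omega w^t .
$$

They submit $(1-x_j\omega)w^t$ together with its true score $\sigma(x_j)$, so (b) holds. Their updates make an angle of $\pi/3$ with the gradient $w^t$. Since $x_j/r_t\le1$, equation (4) gives $e_j^t\le|w^t|$. This proves (c).

**The vote.** Every honest party submits $(1-r_t)w^t$, which has score $1$. The normalised scores are therefore $0$ for party 1, $\frac12$ for party 2, and $1$ for the honest parties.

Only party 2 receives a vote. It pays $1+\ln2<2$ per round, so its budget $2T$ lasts for all $T$ rounds. Thus $w^{t+1}=(1-x_2\omega)w^t$, and in particular every global model is nonzero.

By (4), all models stay in the unit disc, which proves (a). Since $x_2\le\frac1{4T}$, equation (4) and Bernoulli's inequality give

$$
|w^T|^2\ge\Big(1-\frac1{4T}\Big)^T\ge\frac34 .
$$

This proves (d).

**The violation.** Here $\Delta=0$ and $mN=2$. For $T\ge15$ we have $r_{T-1}\le\frac1{11}$ and $\varpi=2\kappa r_{T-1}\le\frac6{11}$. The right side of $(\star)$ is then at most

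$$
\Big(1+\frac{12}{121}\Big)\frac4{23}+\frac{18}{121}<0.35<\frac38 .
$$

This contradicts $(\star)$. ∎

If (a) and (c) are dropped, party 2 can multiply its last submitted model by any $\lambda>0$. This changes no score and no point at which a gradient is evaluated, but the final error becomes at least $3\lambda^2/8$. Some restriction on the deviations is therefore necessary in Theorem 2, even for $T=1$.

### A.4 Proof of Theorem 4

Take the first round of the instance in Appendix A.3, and fix $u\in(\frac12,1-\theta)$. Let party 2 submit the same model but report the score $\sigma(x_1)+u(1-\sigma(x_1))$.

The minimum and maximum scores do not change, so its normalised score is $u$. It is still the only party with a positive vote. The weights, the global model and hence its gain are unchanged. Its payment falls from $1+\ln2$ to $1-\ln u$, so its utility strictly increases. ∎
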